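# Nearly Optimal Search Strategies for Wiener Processes with Unequal Drifts and Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exactly one of $n\ge3$ Wiener processes has a drift, and one process can be observed at a time. The variances $\sigma_j^2t$ and the possible drifts $\mu_jt$ are known but need not be equal. Put $a_j=2\sigma_j^2/\mu_j^2$ and let $p_j(t)$ be the posterior probabilities. We show, for every prior and every $\varepsilon<1/2$, that observing the process with the largest $p_j(t)(1-p_j(t))/a_j$ brings some posterior probability to $1-\varepsilon$ in an expected time within $3\varepsilon(\sum a_j+\max a_j\log(1/\varepsilon))$ of the minimum. When each $a_j$ is less than the sum of the others, we compute the minimum for each fixed prior up to a term that vanishes with $\varepsilon$. In that case we also find a prior and a one-parameter family of thresholds for which the strategy is exactly optimal. For identical processes in lattice time and any fixed prior, the maximum likelihood strategy is shown to be within $o(1)$ of optimal as the permitted error probability tends to zero.

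**Introduction.** Posner and Rumsey [14] and Zigangirov [20] asked for the fastest way to find the one drifting process among $n$ otherwise identical Wiener processes. They proposed the maximum likelihood strategy, which always observes the most probable process. Klimko and Yackel [9] objected to their arguments, offered a proof for a class of strategies with restricted switching, and left the discrete time case open. Ernst, Rogers and Zhou [6] found an error in that proof too, and gave nonuniform priors for which another strategy is faster.

Recently Simchi, Kochman and Sabag [17] proved optimality for identical processes and the uniform prior. They also solved a Bayes version for three identical processes and any prior, leaving $n\ge4$ open. The problem with a fixed horizon is treated in [2] and [5]. For general $n$ and general priors, the results known to us on the expected search time are of Chernoff's type [3]: the ratio of the cost of a strategy to the minimal cost tends to one. Such results are given in [4] for identical processes and in [8] for unequal ones. They allow an excess time which grows without bound.

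We treat all priors and unequal processes together, with an excess time which tends to zero. Process $j$ has variance $\sigma_j^2t$. Its drift is $\mu_jt$, $\mu_j\neq0$, if it is the correct process, and zero otherwise. It is correct with prior probability $p_j>0$. Throughout, $n\ge3$ and
$$a_j=2\sigma_j^2/\mu_j^2,\qquad A=\sum_j a_j,\qquad a^*=\max_j a_j .$$
The *index strategy* observes a process for which
$$p_j(t)(1-p_j(t))/a_j$$
is largest. This is the rate at which observing $j$ lowers the expected entropy of the posterior. The strategy is thus the greedy rule for Lindley's information [10], a principle known in search problems as infotaxis [19]. For equal $a_j$ it is the maximum likelihood strategy.

Our main result, Theorem 3.1, says that for $\varepsilon<1/2$ the index strategy reaches confidence $1-\varepsilon$ in an expected time within
$$3\varepsilon\,(A+a^*\log(1/\varepsilon))$$
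of the minimum over all strategies, whatever the prior and the drifts. If every $a_j<A/2$, it also gives the constant term in the expansion of that minimum as $\varepsilon\to0$. Theorem 3.2 gives the corresponding asymptotic result when only the overall error probability is constrained. Theorem 3.3, again for $a_j<A/2$, proves exact optimality from a certain balanced prior with matched thresholds. Its symmetric case is the uniform prior theorem of [17] for the threshold problem. Section 4 shows that the term $\varepsilon A$ cannot be dropped, and answers the discrete time question of [9] up to $o(1)$ under a constraint on the error probability.

**2. Preliminaries.** Let $H$ be the index of the correct process. Given $H$, the processes $x_1,\dots,x_n$ are independent, and the clock of each advances only while it is observed. Let $P_i$ be the law given $H=i$, let $P=\sum p_iP_i$, and let $P_0$ be the law under which no process drifts. Put
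$$Z_j(u)=p_j\exp\{(\mu_j/\sigma_j^2)(x_j(u)-\mu_ju/2)\}.$$
Then $\log Z_j$ has variance $2u/a_j$. Its drift is $u/a_j$ if $j$ is correct and $-u/a_j$ if not.

A *strategy* is a family of continuous nondecreasing processes $\theta_j(t)\ge0$ with sum $t$, where $\theta_j(t)$ is the time given to process $j$. We require that the event $\{\theta_j(t)\le u_j\text{ for all }j\}$ be determined by the paths $x_j$ on $[0,u_j+]$ and an independent randomization. This is the usual definition [12], [13]. It includes the strategies of [9] and also those which share time among several processes.

Write $|y|=\sum y_j$. Call $z_j(t)=Z_j(\theta_j(t))$ the *weights*, and put $S=|z|$. We use the following standard consequences of optional sampling for such time changes (see [12], [13]). Under $P_0$ the weights are continuous orthogonal martingales with
$$d\langle z_j\rangle=2z_j^2\,d\theta_j/a_j. \tag{2.1}$$
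On the observations up to time $t$, $P_i$ has density $z_i(t)/p_i$ with respect to $P_0$. Hence $P$ has density $S(t)$, and the posterior $p(t)=z(t)/S(t)$ is a $P$-martingale.

Let $\varepsilon_j>0$ satisfy $p_j<1-\varepsilon_j$, and put $K_j=(1-\varepsilon_j)/\varepsilon_j$. The *search time* $T$ is the first time at which $p_j(t)\ge1-\varepsilon_j$ for some $j$. The infimum of $ET$ over all strategies is denoted by $T^*$.

For a vector $y$ with positive coordinates define
$$h_j(y)=\frac{y_j(|y|-y_j)}{a_j},\qquad g_j(y)=\frac{|y|}{h_j(y)}=\frac{a_j}{y_j}+\frac{a_j}{|y|-y_j},\qquad G(y)=\sum_ja_j\log\frac{y_j}{|y|-y_j}.$$
We say that $i$ *leads* at $y$ if $h_i(y)=\max_jh_j(y)$. Since $|y|-y_j>y_i$ for $j\ne i$, a leader $i$ satisfies
$$\frac{a_i}{|y|-y_i}<\frac{a_j}{y_j},\qquad j\ne i. \tag{2.2}$$
Multiplying by $y_j$ and summing, we see that a process with $a_i\ge A/2$ never leads. There is at most one such process. If there is none, we call $a$ *regular*.

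<u>Lemma</u> 2.1. Let $y,y'$ be positive vectors which are not proportional. Let $k$ maximize and $i$ minimize $r_j=y_j'/y_j$. Then
$$h_k(y')/h_k(y)>h_i(y')/h_i(y).$$
In particular, it is impossible that $k$ leads at $y$ and $i$ leads at $y'$.

<u>Proof</u>. We have $h_j(y')/h_j(y)=r_j\bar r_j$, where $\bar r_j$ is a mean, with positive weights, of the ratios other than $r_j$. Now $\bar r_k\ge r_i$ and $\bar r_i\le r_k$. Since there is a third index, one of these inequalities is strict. ∎

A positive vector $y\le z$ will be called a *reduction* of $z$ if every $j$ with $y_j<z_j$ leads at $y$. Put $s_0=0$ if $a$ is regular, and $s_0=z_k$ if $a_k\ge A/2$.

<u>Lemma</u> 2.2. For $s_0<s\le|z|$ there is exactly one reduction $y(s)=y(z,s)$ with $|y(s)|=s$. It is the unique maximizer of $G$ on $\{0<y\le z,\ |y|=s\}$. Moreover, for $s_0<s'<s$:

(i) $y(s')\le y(s)$, so that $y(s)$ is Lipschitz in $s$;

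(ii) if $k$ leads at $y(s)$, then $y_k(s')<y_k(s)$ and $k$ leads at $y(s')$;

(iii) if $k$ leads at $y(s)$ and $y_k(s)\ge s/2$, then $y_k(s')/s'\le y_k(s)/s$.

<u>Proof</u>. The function $G$ is homogeneous of degree zero. On the probability simplex it tends to $-\infty$ at each boundary point other than a vertex. Near vertex $k$,
$$G(q)\le(A-2a_k)\log(1-q_k)+O(1).$$
A vertex with $a_k\ge A/2$ is excluded by $s>s_0$, so a maximizer exists. Moving mass from coordinate $i$ to coordinate $j$ changes $G$ at the rate $g_j-g_i$. At a maximizer, therefore, $y_j<z_j$ implies $g_j=\min_i g_i$. Thus every maximizer is a reduction.

Suppose two reductions $y,y'$ were not comparable coordinatewise. With $k,i$ as in Lemma 2.1 we would have $y_k<y_k'\le z_k$ and $y_i'<y_i\le z_i$. Then $k$ would lead at $y$ and $i$ at $y'$, which is impossible. This proves uniqueness and (i).

For (ii) and (iii), let $i$ minimize $y_j(s')/y_j(s)$. The minimum is less than one, so $i$ leads at $y(s')$. If $y_k(s')=y_k(s)$, then $k$ maximizes the ratio, contrary to Lemma 2.1. This gives (ii).

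For (iii), put $q=y(s)/s$ and $q'=y(s')/s'$, and suppose that $\beta=(1-q_k')/(1-q_k)<1$. Then $i\ne k$ and $q_i'\le\beta q_i<1/2$. The function $\omega(x)=\beta(1-\beta x)/(1-x)$ is strictly increasing, so
$$\frac{h_i(q')}{h_i(q)}\le\omega(q_i)<\omega(1-q_k)=\frac{h_k(q')}{h_k(q)}.$$
This is impossible, since $k$ leads at $q$ and $i$ leads at $q'$. ∎

If $a$ is regular, $G$ has a maximum $q^*$ on the open simplex, and there all the $h_j$ are equal. By Lemma 2.1 no other probability vector has this property. We call $q^*$ the *balanced prior*. Note that
$$y(z,s)=sq^*\quad\text{whenever } sq^*\le z. \tag{2.3}$$

We can now construct the index strategy, for any $a$, by the method of [12]. Let $y(s)=y(p,s)$ and
$$\tau_j(s)=\inf\{u:Z_j(u)\le y_j(s)\}.$$
As $s$ decreases from $1$, each $\tau_j$ increases from $0$, possibly to $\infty$. It has almost surely no jump at a given $s$. By independence, almost surely no two of the $\tau_j$ jump at the same $s$.

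Fill in each jump of $(\tau_1,\dots,\tau_n)$ by a line segment, and parametrize the resulting path by the sum of its coordinates. The part of the path inside a box $\prod[0,u_j]$ is determined by the $Z_j$ on $[0,u_j+]$, so this is a strategy. Under it,
$$z(t)=y(s)+\xi e_j,\qquad \xi\ge0, \tag{2.4}$$
where $e_j$ is a unit vector and $\xi>0$ only on a segment in direction $j$. Only the clocks of leaders at $y(s)$ advance, and by Lemma 2.1 a leader remains one when its weight is raised. The strategy therefore observes only leaders.

<u>Definition</u> 2.1. For regular $a$ and positive $z$ with $S=|z|$, let $\Gamma(z,s)=G(y(z,s))$ and
$$U(z)=\sum_ja_j\Big[(S-z_j)\log\frac{z_j}{S-z_j}+S-2z_j\Big]-\int_0^S\Gamma(z,s)\,ds. \tag{2.5}$$
We write $U_b$ when $a$ is replaced by a regular vector $b$.

The function $U$ is homogeneous of degree one. For a probability vector $q$,
$$U(q)=\sum_ja_jq_j\log\frac{1-q_j}{q_j}+\sum_ja_j(1-2q_j)-\int_0^1[\Gamma(q,s)-G(q)]\,ds. \tag{2.6}$$
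The integrand is nonnegative, since $sq$ competes in the maximum. Hence $U(q)\le2A$. We shall also need
$$\Phi(z)=\sum_ja_j(S-2z_j)\log z_j,\qquad f_i(y)=a_i\log(|y|-y_i)-\sum_{j\ne i}a_j\log y_j,$$
$$\psi(x)=\log\frac{1-x}{x}+\frac1x-2,\qquad m_j=g_j-\min_i g_i .$$

<u>Lemma</u> 2.3. Let $a$ be regular.

(i) Let $y(s)$ be a positive nondecreasing path from $0$ to $z$, linear near $0$, with $|y(s)|=s$. Then
$$U(z)\le\Phi(z)+\sum_i\int f_i(y)\,dy_i, \tag{2.7}$$
with equality for the path of reductions.

(ii) $U$ is concave and differentiable, and
$$\partial_jU(z)=a_j\psi(z_j/S)-\int_0^Sm_j(y(z,s))\,ds. \tag{2.8}$$

(iii) $U-\Phi$ is convex in each variable separately.

<u>Proof</u>. Let $\chi(x)=x\log x-x$ and $J(y)=\sum a_j[\chi(y_j)-\chi(|y|-y_j)]$. Then $\partial_iJ=f_i+G$. The right side of (2.7) therefore equals
$$\Phi(z)+J(z)-\int_0^SG(y(s))\,ds .$$
Since $\Phi+J$ is the sum in (2.5), assertion (i) follows from Lemma 2.2.

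Fix $z^\circ$ and put $w_j(s)=y_j(z^\circ,s)/z_j^\circ$. Apply (i) to the path with coordinates $z_jw_j$, reparametrized by its sum. We get
$$U(z)\le\sum_iz_i\int\Big[a_i\log\frac{\sum_{j\ne i}z_jw_j}{z_i}-\sum_{j\ne i}a_j\log w_j\Big]dw_i ,$$
with equality at $z^\circ$. The right side is concave in $z$. So $U$ is an infimum of concave functions and is concave.

For $s<S$, $\Gamma(z,s)$ is the maximum of $G(z-(S-s)w)$ over probability vectors $w$, where $G=-\infty$ off the positive orthant. The maximizer is unique and is supported on leaders. By the envelope theorem,
$$\partial\Gamma/\partial z_j=g_j-\sum_k w_kg_k=m_j(y(z,s)).$$
By (2.3) and Lemma 2.2(i), this is bounded in $s$, locally uniformly in $z$. We may thus differentiate (2.5). The sum contributes $G(z)+a_j\psi(z_j/S)$ and the upper limit of the integral contributes $-G(z)$. This gives (2.8). A concave function with partial derivatives is differentiable, so (ii) holds.

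The integrand in (2.8) vanishes for $s\le z_j$, because then $y_j<z_j$. Consequently
$$\partial_j(U-\Phi)(z)=f_j(z)-\int_0^{S-z_j}m_j(y(z,S-r))\,dr .$$
Neither $f_j(z)$ nor $S-z_j$ depends on $z_j$. For (iii) it is therefore enough to show that $m_j(y')\le m_j(y)$, where
$$y=y(z,S-r),\qquad y'=y(z+te_j,S+t-r),\qquad t>0.$$
This is trivial if $j$ leads at $y'$, so assume it does not. Then $y_j'=z_j+t\ge y_j+t$, and hence $\sum_{k\ne j}y_k'\le\sum_{k\ne j}y_k$.

The least of the ratios $y_k'/y_k$ is thus at most one, and it is attained at a leader $i$ of $y'$. Indeed, if it is less than one, every minimizer leads at $y'$. If it equals one, every $k\ne j$ is a minimizer. An index $k\ne j$ with ratio greater than one has $y_k<z_k$ and leads at $y$, so by Lemma 2.1 its ratio is not the greatest. The greatest ratio therefore belongs to $j$.

With $\rho=h_j/\max_kh_k$, Lemma 2.1 now gives
$$\rho(y)\le h_j(y)/h_i(y)<\rho(y')<1 .$$
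So $j$ does not lead at $y$, and $y_j=z_j$. It follows that $|y|-y_j=|y'|-y_j'$ and $g_j(y')<g_j(y)$. Since $m_j=g_j(1-\rho)$, the proof is complete. ∎

The lower bounds of Section 3 all come from the next inequality.

<u>Theorem</u> 2.1. Let $b$ be regular with $0<b_j\le a_j$ for all $j$. For every strategy and every almost surely finite stopping time $\sigma$,
$$E\sigma\ge U_b(p)-EU_b(p(\sigma)).$$

<u>Proof</u>. Let $\sigma_k$ be the least of $\sigma$, $k$, and the exit time of $z(t)$ from $[1/k,k]^n$. We work under $P_0$ up to time $\sigma_k$.

On this box $U_b-\Phi_b$ is a uniform limit of its mollifications, which are smooth and separately convex. The weights are orthogonal martingales, so Itô's formula has no mixed terms. Hence $(U_b-\Phi_b)(z(t))$ is a submartingale.

Next, $z_j^2\partial_j^2\Phi_b=-b_jS$. By (2.1) the drift of $\Phi_b(z(t))$ is $-S\sum(b_j/a_j)\,d\theta_j\ge-S\,dt$. It follows that
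$$U_b(z(t))+tS(t)=S(t)\,[U_b(p(t))+t]$$
is a submartingale. Changing the measure gives $E\sigma_k+EU_b(p(\sigma_k))\ge U_b(p)$. Since $U_b\le2A$ on the simplex, Fatou's lemma allows $k\to\infty$. ∎

**3. Main Results.** We bound both $T^*$ and the search time of the index strategy by means of
$$L_b(q)=U_b(q)+\sum_jb_jq_j\log K_j .$$
The first lemma estimates $U_b$ where the search ends.

<u>Lemma</u> 3.1. Let $b\le a$ be regular, and let $q$ be a positive probability vector with $q_i=1-\eta$, $\eta\le1/2$. Then
$$U_b(q)\le-b_i(1-\eta)\log\frac{1-\eta}{\eta}+3A\eta+2a^*\eta\log\frac1\eta .$$

<u>Proof</u>. Let $G$ and $\Gamma$ refer to $b$. For $s\ge2\eta$, replace $q_i$ by $s-\eta$. This vector competes in the maximum defining $\Gamma(q,s)$, and $(1-q_j)/(s-q_j)\ge1/s$. Therefore
$$\Gamma(q,s)-G(q)\ge b_i\log\frac{s-\eta}{1-\eta}+(|b|-b_i)\log\frac1s .$$
For $s<2\eta$, scaling shows that the bound obtained at $2\eta$ remains valid. Integration gives
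$$\int_0^1[\Gamma(q,s)-G(q)]\,ds\ge(|b|-2b_i)(1-2\eta)-b_i\eta\log\frac{1-\eta}{\eta}.$$
Also $\sum b_j(1-2q_j)\le|b|-2b_i+2b_i\eta$. The last two terms of (2.6) are thus together at most $2A\eta+a^*\eta\log(1/\eta)$. In the first sum of (2.6), the terms with $j\ne i$ add up to at most
$$\sum_{j\ne i}b_jq_j\Big(\log\frac1\eta+\log\frac{\eta}{q_j}\Big)\le a^*\eta\log\frac1\eta+\frac{A\eta}{e}. \qquad ∎$$

<u>Lemma</u> 3.2. Let $a$ be regular, and suppose that the reductions of $p$ satisfy
$$y_j(s)\le(1-\varepsilon_j)s\quad\text{for all } j \text{ and } s. \tag{3.1}$$
Then the index strategy has $ET\le L_a(p)$.

<u>Proof</u>. Work under $P_i$, and let $s_i=\sup\{s:y_i(s)<p_i\}$. On $(0,s_i]$ process $i$ leads, and $y_i$ increases strictly from $0$ to $p_i$. Define $\lambda(u)\in(0,s_i]$ by
$$y_i(\lambda(u))=\min_{v\le u}Z_i(v).$$
Let $t_i$ be the first $u$ at which
$$Z_i(u)\ge K_i\,[\lambda(u)-y_i(\lambda(u))],$$
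and put $\lambda=\lambda(t_i)$. By (3.1) and continuity, equality holds at $t_i$. This time has finite mean, since it is at most the first passage time of $Z_i$ to $K_i$.

We have $\tau_i(\lambda)\le t_i\le\tau_i(\lambda-)$. The strategy, if never stopped, therefore passes through the point with coordinates $t_i$ and $\tau_j(\lambda)$, $j\ne i$. There the posterior probability of $i$ is $1-\varepsilon_i$. Hence
$$T\le t_i+\sum_{j\ne i}\tau_j(\lambda).$$
Since $\lambda$ is independent of the $Z_j$ with $j\ne i$, Wald's identity gives
$$E_iT\le a_i\log\frac{K_i}{p_i}+\sum_{j\ne i}a_j\log p_j+E_if_i(y(\lambda)). \tag{3.2}$$

By (2.2), $f_i(y(s))$ is nonincreasing on $(0,s_i]$. We may therefore replace $\lambda$ in (3.2) by the smaller number $\lambda(\infty)$. The overall minimum of $Z_i$ is uniformly distributed on $(0,p_i)$, so
$$p_iE_if_i(y(\lambda(\infty)))=\int f_i(y)\,dy_i .$$
Multiply (3.2) by $p_i$, sum over $i$, and use the case of equality in (2.7). ∎

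Condition (3.1) can fail, because a noisy process may be identified merely by eliminating the others. Such a process is never observed, and so its constant can be lowered at no cost.

<u>Lemma</u> 3.3. Let $a$ be arbitrary and let all $\varepsilon_j<1/2$. There is a regular $b\le a$ such that the index strategy for $a$ has $ET\le L_b(p)$.

<u>Proof</u>. Start with $b=a$. If the reductions for $b$ violate (3.1), let $s^*<1$ be the supremum of the $s$ at which they do. Some $k$ has $y_k(s^*)=(1-\varepsilon_k)s^*$ and violates (3.1) at smaller values of $s$. By Lemma 2.2(iii), $k$ does not lead at $y(s^*)$, so $y_k(s^*)=p_k$. Lower $b_k$ until $k$ ties for the lead at $y(s^*)$.

The vector $y(s^*)$ is still a reduction. For $s\ge s^*$ the new reductions dominate it, and so have $k$th coordinate $p_k$. They are then reductions for the old $b$ as well. Thus the path on $[s^*,1]$ is unchanged.

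Repeat this step as long as (3.1) is violated. The successive values of $s^*$ do not increase, and by Lemma 2.2(ii) each step adds a leader. The procedure therefore ends with a vector $b$ satisfying (3.1). This vector is regular, for $b_k\ge|b|/2$ would give $y_k(s)=p_k$ and $y_k(s)/s\to1$ as $s\downarrow p_k$.

If any step was made, let $s_1^*$ be the first value of $s^*$. The paths for $a$ and $b$ agree on $[s_1^*,1]$. The search ends no later than the point $\tau(s_1^*)$, and until then no process whose constant was lowered is observed. So $T$ has the same law for the constants $a$ as for the constants $b$, and Lemma 3.2 applies. ∎

These lemmas combine to give the main theorem.

<u>Theorem</u> 3.1. Let $n\ge3$, let $a$ be arbitrary, and suppose that $0<\varepsilon_j<1/2$ and $0<p_j<1-\varepsilon_j$ for all $j$. Let $L$ be the supremum of $L_b(p)$ over regular $b\le a$, and put
$$\Delta=3\max_j\varepsilon_j\,\Big(A+a^*\log\frac1{\min_j\varepsilon_j}\Big).$$
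Then the search time $T$ of the index strategy satisfies
$$L-\Delta\le T^*\le ET\le L. \tag{3.3}$$
If $a$ is regular and (3.1) holds, $L$ may be replaced by $L_a(p)$. In particular, for fixed regular $a$, fixed $p$, and $\varepsilon_j=\varepsilon\to0$, both $T^*$ and $ET$ equal
$$\Big(\sum_ja_jp_j\Big)\log\frac1\varepsilon+U(p)+O\Big(\varepsilon\log\frac1\varepsilon\Big). \tag{3.4}$$

<u>Proof</u>. Take a regular $b\le a$ and any strategy whose search time $T'$ has finite mean. The posterior is a bounded martingale, so Theorem 2.1 gives
$$ET'\ge L_b(p)-EL_b(p(T')).$$
At time $T'$ some coordinate $i$ of the posterior equals $1-\varepsilon_i$. By Lemma 3.1,
$$L_b(p(T'))\le3A\varepsilon_i+2a^*\varepsilon_i\log\frac1{\varepsilon_i}+a^*\varepsilon_i\max_j\log K_j\le\Delta .$$
Hence $T^*\ge L_b(p)-\Delta$. The upper bounds are Lemmas 3.2 and 3.3.

For fixed $p$ and regular $a$, (2.3) shows that $y(s)/s$ stays in a compact subset of the open simplex. So (3.1) holds for small $\varepsilon$, and (3.4) follows. ∎

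The problem as stated in [9] asks only that the selection be correct with probability $1-\varepsilon$. The index strategy is nearly optimal here too, with thresholds that depend on the process. Put $\tilde a_j=\min(a_j,A-a_j)$ and $\bar a=\sum\tilde a_jp_j$.

<u>Theorem</u> 3.2. Fix any $a$ and $p$, and let $\varepsilon\to0$. Use the index strategy with $K_j=\bar a/(\tilde a_j\varepsilon)$, and select the most probable process at time $T$. The error probability is at most $\varepsilon$. The expected time is within $O(\varepsilon\log(1/\varepsilon))$ of the infimum over all strategies, stopping times and selection rules with error probability at most $\varepsilon$. For regular $a$ this infimum is
$$\sum_ja_jp_j\log\frac{\bar a}{a_j\varepsilon}+U(p)+O\Big(\varepsilon\log\frac1\varepsilon\Big).$$

<u>Proof</u>. Since $p_j=Ep_j(T)\ge(1-\varepsilon_j)P(j\text{ is selected})$, the error probability is at most $\sum p_j/K_j=\varepsilon$. Also $ET\le L_b(p)$, with $b$ from Lemma 3.3.

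We claim that $\tilde a_j-O(\varepsilon)\le b_j\le\tilde a_j$. If $a$ is regular, then $b=a$ for small $\varepsilon$. Suppose instead that $a_1\ge A/2$. For $j\ne1$ we have $y_j(s)/s\le p_j/(p_1+p_j)$, so for small $\varepsilon$ the first step of Lemma 3.3 lowers $b_1$. At $q=y(s^*)/s^*$ all other coordinates have been reduced and so lead. Therefore
$$\frac{b_1}{A-a_1}=\frac{q_1(1-q_1)}{\sum_{j\ne1}q_j(1-q_j)}\in[1-\varepsilon_1,1].$$
All processes now lead, the path continues along a ray, and no further step occurs. This proves the claim.

Consider any procedure with error probability at most $\varepsilon$ and an integrable stopping time $\sigma$. Let $d$ be the most probable process at $\sigma$, and let $\eta=1-p_d(\sigma)$. Then $P(d\ne H)=E\eta\le\varepsilon$, so $|P(d=j)-p_j|\le\varepsilon$. Use Lemma 3.1 if $\eta\le1/2$, and $U_b\le2A$ otherwise. With $C$ depending only on $a$, we obtain
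$$U_b(p(\sigma))\le b_d\log\eta+C\eta\log\frac e\eta\le\frac{\bar a\eta}{\varepsilon}-b_d(1+\log K_d)+C\eta\log\frac e\eta .$$
The second inequality uses $\log(K_d\eta)\le K_d\eta-1$. By Jensen's inequality and the claim, the expectation is at most
$$-\sum b_jp_j\log K_j+O(\varepsilon\log(1/\varepsilon)).$$
Theorem 2.1 now gives $E\sigma\ge L_b(p)-O(\varepsilon\log(1/\varepsilon))$. ∎

From the balanced prior the error term disappears, provided the thresholds are matched. Let $R(x)=(2x-1)\log(x/(1-x))$ be the function of [9], for which $R''(x)=(x(1-x))^{-2}$. Put
$$B(x,q)=R(x)-R(q)-R'(q)(x-q).$$

<u>Theorem</u> 3.3. Let $a$ be regular, let $p=q^*$, and let $v>0$. Define $1-\varepsilon_j\in(q_j^*,1)$ by $a_jB(1-\varepsilon_j,q_j^*)=v$. Then $T^*=v$, and the index strategy attains this value.

<u>Proof</u>. Write $q=q^*$ and $\tilde U(z)=U(z)-\sum a_j\psi(q_j)z_j$. Let $z=q+\xi e_i$ with $\xi\ge0$, and put $x=z_i/S$. The reductions of $z$ are $q+(s-1)e_i$ for $s\ge1$ and $sq$ for $s\le1$. Formula (2.8) gives
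$$\partial_i\tilde U(z)=a_i[\psi(x)-\psi(q_i)],\qquad \partial_j\tilde U(z)=a_i\Big[\log\frac{z_i}{q_i}+\frac{\xi}{1-q_i}\Big],\quad j\ne i .$$
By Euler's identity for homogeneous functions,
$$\tilde U(z)=-Sa_iB(x,q_i). \tag{3.5}$$

The derivatives $\partial_j\tilde U(z)$, $j\ne i$, are all equal. By concavity, $z/S$ maximizes $\tilde U$ among probability vectors with $i$th coordinate $x$. Hence $\tilde U(p(T))\le-v$ under every strategy. Since $\tilde U(q)=0$ and the posterior is a martingale, Theorem 2.1 gives $T^*\ge v$.

Under the index strategy, (2.4) reads $z_j=\lambda q_j+\xi_j$. Here at most one $\xi_j$ is positive, and $\lambda=\min_j z_j/q_j$ is continuous and nonincreasing. By (3.5), $\tilde U(z)=\sum_ju_j(z_j,\lambda)$, where
$$u_j=-(\lambda+\xi_j)\,a_jB\Big(\frac{z_j}{\lambda+\xi_j},q_j\Big),\qquad \xi_j=z_j-\lambda q_j .$$
Each $u_j$ is smooth, its first derivatives vanish at $\xi_j=0$, and $z_j^2\,\partial^2u_j/\partial z_j^2=-a_j(\lambda+\xi_j)$.

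Now $\lambda$ moves only when all $\xi_j=0$, and $\theta_j$ moves only when $\lambda+\xi_j=S$. By Itô's formula, $\tilde U(z(t))+tS(t)$ is a local $P_0$-martingale. Localize $T$ by times $\sigma_k$ as in Theorem 2.1. Then $E\sigma_k=-E\tilde U(p(\sigma_k))\le v$, and so $ET\le v$. ∎

For $a_j\equiv a$ the balanced prior is uniform and the $\varepsilon_j$ have a common value $\varepsilon$. We recover the formula of [14] and [20], shown to be minimal in [17]:
$$T^*=a\Big[(1-2\varepsilon)\log\frac{(n-1)(1-\varepsilon)}{\varepsilon}+(n-2)\Big(1-\frac{n\varepsilon}{n-1}\Big)\Big]. \tag{3.6}$$

**4. Remarks and Extensions.** If observing process $j$ costs $c_j>0$ per unit time, rescaling its clock shows that the results above hold for expected cost, with $c_ja_j$ in place of $a_j$.

*The error term.* The term $\varepsilon A$ in Theorem 3.1 has the right order. Take $a_j\equiv a$, a small common $\varepsilon$, and $K=(1-\varepsilon)/\varepsilon$. Let $\eta=\varepsilon/3$ and $p_1=p_2=(1-\eta)/2$, and divide $\eta$ equally among the other processes. If only process 2 is observed, the search ends when $z_2$ leaves the interval $(p_1/K-\eta,\ K(p_1+\eta))$. Both endpoints are positive, so $T^*$ is bounded as $n\to\infty$.

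The index strategy lowers $z_1$ and $z_2$ together until the posterior is uniform. If $w$ is their common running minimum, it stops earlier only if one of them reaches $K(w+\eta)$. Given $H\ge3$ both are martingales, so this has probability at most $4/K$ during each halving of $w+\eta$. There are at most $1+\log_2(1/\eta)$ halvings.

For small $\varepsilon$, the uniform posterior is thus reached with probability at least $\eta/2$. By (3.6), $ET\ge\varepsilon A/12$ for large $n$. In particular, at a fixed small $\varepsilon$ the maximum likelihood strategy can be slower than the optimum by an arbitrarily large factor.

*Lattice time.* Let $a_j\equiv a$, and permit switching and stopping only at multiples of $t_0>0$. Put $D=t_0/a$. One look multiplies the observed weight by $e^X$. Here $X$ is normal with variance $2D$, and its mean is $D$ for the correct process and $-D$ otherwise.

For the random walk with mean $D$, the excess over a high level converges in law and in mean [16, Ch. VIII]. Let $O$ have the limit law, and put $\kappa=EO$ and $\nu=Ee^{-O}$. For vectors with $n-1$ coordinates let
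$$F(y)=\log\sum y_j-\sum\log y_j .$$
This function is symmetric, and it is convex and nonincreasing in each variable. Write $z_{-i}$ for $z$ without its $i$th coordinate, and $u_i=(S-z_i)/z_i$. Run the maximum likelihood strategy forever, and define
$$\Omega(p)=E[F(z_{-H}(\infty))-F(p_{-H})],\qquad U^\circ(p)=\sum_ip_i\log\frac{1-p_i}{p_i}+\Omega(p).$$

Under this strategy each completed visit to a process lowers its weight. Given $H=i$, let $m$ be the overall minimum of the weight of $i$ along its own sequence of looks. Then $P_i(m\le x)\le\min(1,x/p_i)\le(x/p_i)^{1/2}$. A process $j$ is never observed once $z_j<m$. The number of looks at incorrect processes therefore has finite mean, and
$$E_i\log\frac{p_j}{z_j(\infty)}\le E_i\Big[\log\frac{p_j}{m}+C;\ m\le p_j\Big]\le(2+C)\Big(\frac{p_j}{p_i}\Big)^{1/2}.$$
Here and below $C$ denotes constants which do not depend on $\varepsilon$. In particular, uniformly in $p$,
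$$0\le\Omega(p)\le C\sum_{i\ne j}(p_ip_j)^{1/2}. \tag{4.1}$$

<u>Lemma</u> 4.1. For every lattice time strategy and every stopping time $\sigma$ with finite mean, counted in looks,
$$D\,E\sigma+E\log u_H(\sigma)+E\Omega(p(\sigma))\ge U^\circ(p).$$

<u>Proof</u>. Let
$$W(z)=\sum_iz_iF(z_{-i})+S\,\Omega(z/S)=\sum_iz_iE_iF(z_{-i}(\infty)),$$
where the maximum likelihood strategy starts from the weights $z$. Let $\Pi_j$, $Q_j$ and $Q_j^+$ be the transition operators under $P_0$ for observing $j$ once, until its weight first falls below its starting value, and until it first rises above it. The last is defective. Let $Y<1$ be the factor by which $Q_j$ multiplies the weight. Then $\alpha=1-E_0Y$ is the probability that the weight of the correct process never falls below its starting value.

Define
$$\hat Q_j\varphi(z)=\alpha z_jF(z_{-j})+Q_j\varphi(z),\qquad \delta_j=(\hat Q_jW-W)/z_j .$$
If $z_i$ is a largest weight, the strategy stays with $i$ at least until that weight falls. Hence $\delta_i(z)=0$.

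Suppose also that $z_j<z_i$. Lowering $z_j$ leaves $z_i$ largest, so $\hat Q_jW=\hat Q_j\hat Q_iW$ at $z$. Also $\hat Q_i\hat Q_jW=W+z_jQ_i\delta_j$. Subtracting, and using $Q_iQ_j=Q_jQ_i$, we find
$$\delta_j(z)=\alpha z_i[\gamma(z_j)-\gamma(z_i)]+Q_i\delta_j(z). \tag{4.2}$$
Here $\gamma(x)=E_0[\phi(xY)-\phi(x)]/x$, and $\phi(x)$ is the value of $F$ at $x$ and the $n-2$ weights other than $z_i,z_j$. Since $\phi$ is convex, $\gamma(x)=-E_0\int_Y^1\phi'(xw)\,dw$ is nonincreasing.

Iterate (4.2), each time taking for $i$ the largest weight other than $z_j$. The resulting sequence of other weights does not depend on $z_j$. The number of steps until all of them are at most $z_j$ has geometric tails. By (4.1), $\delta_j$ grows at most linearly in their logarithms, so the remainder tends to zero. Thus $\delta_j$ is the expected sum, along the whole sequence, of the terms $\alpha z_i[\gamma(z_j)-\gamma(z_i)]^+$. It follows that $\delta_j$ is nonincreasing in $z_j$.

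The Wiener–Hopf factorization [7, XII.3] states that $I-\Pi_j=(I-Q_j^+)(I-Q_j)$. It applies to $W$, since the ladder heights have finite means. By a change of measure,
$$\Pi_jW-W=(I-Q_j^+)\big[z_j(\delta_j-\alpha F(z_{-j}))\big]=z_j\,[\delta_j(z)-E_j\delta_j(z^+)]\ge0 ,$$
where $z^+$ is obtained by observing $j$ until its weight first rises.

Let $\Phi$ be as in Section 2 with all constants equal to one. Then $\Pi_j\Phi=\Phi-DS$ and $\Phi+W=S\,U^\circ(z/S)$. Hence $U^\circ(p(k))+Dk$ is a $P$-submartingale under every strategy. This proves the lemma for bounded $\sigma$. One look changes $\log u_H$ by at most $|X|$, so the general case follows by dominated convergence. ∎

<u>Theorem</u> 4.1. Let $a_j\equiv a$, and fix $n$, $t_0$ and $p$. As $\varepsilon\to0$, the least expected time of a lattice time procedure with error probability at most $\varepsilon$ is
$$a\,[\log(\nu/\varepsilon)+\kappa+U^\circ(p)]+o(1).$$
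It is attained, up to $o(1)$, by the maximum likelihood strategy stopped at a suitable posterior threshold.

<u>Proof</u>. A procedure with $N$ looks takes time $aDN$. For the upper bound, use the maximum likelihood strategy. Let $N_i$ be the first time at which $-\log u_i\ge\beta$, and let $N=\min_i N_i$. Wald's identity gives
$$D\,E_iN_i=E_i\big[-\log u_i(N_i)+\log u_i(0)+F(z_{-i}(N_i))-F(p_{-i})\big].$$
For large $\beta$, no visit to an incorrect process is in progress after look $N_i$. So $F(z_{-i}(N_i))\le F(z_{-i}(\infty))$.

With $P_i$-probability near one, all looks after a large fixed time are at $i$. Hence, as $\beta\to\infty$, $P_i(N=N_i)\to1$ and the excess of $-\log u_i(N_i)$ over $\beta$ tends in law to $O$. Its mean tends to $\kappa$. Indeed, if the last look is at $i$, log-concavity of the normal law shows that the excess is stochastically at most $X$ conditioned on $X>0$. If it is at another process, then $u_i\ge1$ just before. This case contributes at most $E_iN_i\cdot E(|X|-\beta)^+$, which tends to zero because $E_iN_i=O(\beta)$. Therefore
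$$D\,EN\le\beta+\kappa+U^\circ(p)+o(1),\qquad P(\text{error})\le e^{-\beta}(\nu+o(1)).$$
A choice $\beta=\log(\nu/\varepsilon)+o(1)$ gives the upper bound.

For the lower bound we use a one-sided stopping problem, as in Lorden [11]. Let $S_k$ be the random walk with normal steps of mean $D$ and variance $2D$, and put
$$V(u)=\inf_\tau E[D\tau+ue^{-S_\tau}].$$
Then $V$ is concave, $0\le V(u)\le\min(u,C+\log^+u)$, and
$$V(u)=\min\big(u,\ D+EV(ue^{-S_1})\big).$$
The set where $V(u)=u$ is therefore an interval $[0,u^*]$ with $0<u^*<\infty$, and it is optimal to stop on entering it. Consequently
$$\lim_{u\to\infty}[V(u)-\log u]=\kappa+u^*\nu-\log u^*\ge1+\kappa+\log\nu, \tag{4.3}$$
and $V(u)-\log u$ is bounded below.

Given $H$, any look multiplies $u_H$ by a variable distributed as $1-w+we^{-S_1}$, where $0<w\le1$ depends on the past. By concavity, $V(u_H(k)/\varepsilon)+Dk$ is a submartingale.

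Now take any procedure with error probability at most $\varepsilon$. We may assume $EN\le C\log(1/\varepsilon)$. Let $\eta=1-\max_ip_i(N)$, so that $E\eta\le\varepsilon$. Use $V(u)\le u$ for the most probable process and the logarithmic bound for the others. This gives
$$EV(u_H(N)/\varepsilon)\le E\Big[\frac\eta\varepsilon+\eta\Big(C+\log\frac{n}{\varepsilon\eta}\Big)\Big]\le1+o(1).$$

Fix a small $\eta_0>0$. Let $\sigma$ be the smaller of $N$ and the first time at which $\max_ip_i\ge1-\eta_0$. Before $\sigma$ we have $u_H>\eta_0$. The probability that one of the $N$ looks has $|X|>\frac12\log(1/\varepsilon)$ tends to zero. So $u_H(\sigma)/\varepsilon\to\infty$ in probability, uniformly over the procedures considered. The submartingale property, (4.3) and Lemma 4.1 now yield
$$\begin{aligned}
D\,EN&\ge D\,E\sigma+EV(u_H(\sigma)/\varepsilon)-1-o(1)\\
&\ge\log(\nu/\varepsilon)+\kappa+U^\circ(p)-E\Omega(p(\sigma))-o(1).
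\end{aligned}$$
Finally, $\max_ip_i(\sigma)<1-\eta_0$ has probability at most $\varepsilon/\eta_0$. By (4.1), $E\Omega(p(\sigma))\le C\eta_0^{1/2}+o(1)$. Letting $\eta_0\to0$ completes the proof. ∎

Two questions are not settled here. We have not found the exactly optimal strategy for a general prior at a fixed $\varepsilon$, and the example above shows that it can differ from the index strategy. Nor have we treated unequal processes in lattice time.

**5. Acknowledgement.** Several devices used here are borrowed. The construction of a strategy from passage times follows Mandelbaum [12]. Separate convexity as a verification condition appears in Mandelbaum, Shepp and Vanderbei [13], and a Bellman equation in likelihood coordinates is used for this search problem in [17]. Our reductions are analogous to the uniformly optimal plans of search without false alarms [18]. The interchange in (4.2) is in the manner of Black [1] and Rodman [15]. The function $R$ is taken from [9].
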